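\documentclass[twocolumn,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{satz}{Theorem}[section]
\newtheorem{defi}[satz]{Definition}
\newtheorem{remark}[satz]{Remark}
\newtheorem{lemma}[satz]{Lemma}
\newtheorem{cor}[satz]{Corollary}
\newtheorem{prop}[satz]{Proposition}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lop}{\mathbb{L}}
\newcommand{\Ric}{\mathcal{R}_\gamma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bprf}[1]{\par\medskip\noindent{\itshape Proof of #1:} }
\newcommand{\eprf}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Proving the stochastic bounded real lemma\\ by a Newton iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic bounded real lemma describes the $L^2$-gain of a
mean-square stable linear It\^o system by a matrix inequality and a
Riccati equation. We give a short proof in which Newton's method
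constructs the stabilizing solution directly from the gain bound.
The iterates and their limit are stabilizing by a single estimate,
obtained from an input that switches once between two feedback laws.
The nonstrict lemma, for a positive definite controllability Gramian,
follows by a limit.
\end{abstract}

\section{Introduction}
The stochastic $H^\infty$-norm is the $L^2$-gain of a mean-square
stable linear system with multiplicative noise. It is accessible to
computation through the stochastic bounded real lemma of Hinrichsen
and Pritchard \cite{HP98}; see also \cite{DHS97,DMS06}. Damm, Benner
and Hauth \cite{DBH17} base an algorithm on this lemma and on a
convergence theorem for Newton's method from \cite{DH01}. They also
deduce a nonstrict lemma for systems with a positive definite
controllability Gramian.

The established proof has two stages. First, one shows that a Riccati
differential equation has no finite escape time, and lets the horizon
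tend to infinity to obtain a solution of the algebraic Riccati
inequality \cite{HP98}. Such limits are also used in the
linear-quadratic theory of \cite{SY18}. Second, this solution serves
as a barrier for Newton's method, and the spectral theory of resolvent
positive operators shows that the iterates are stabilizing
\cite{DH01,D04}. Ackermann and Reis \cite{AR26} have recently given an
elementary version of the second stage, which still assumes a solution
of the inequality.

In this note we show that the first stage can be dropped. To see that
a Newton step preserves stability, apply the new feedback up to a time
$\tau$ and the old one afterwards. This costs no more than using the
old feedback throughout. The gain bound makes the cost coercive, so
the energy of the state is bounded independently of $\tau$. Hence the
new feedback is stabilizing. The same estimate bounds the iterates
from below and shows that their limit is stabilizing. The bounded real
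lemma and the convergence theorem thus have one common proof. It uses
It\^o's formula and linear algebra, and needs no Riccati differential
equation, value function, duality theorem or Perron--Frobenius theory.

The ingredients have a history. Newton's method was interpreted as
feedback improvement by Kleinman \cite{K68} and Wonham \cite{W68}, and
concatenating two policies is a classical device in dynamic
programming \cite{B65}. Coercivity as a solvability criterion for
stochastic Riccati equations is studied in \cite{DJ20}. The closest
argument we know is that of Sun, Li and Yong \cite{SLY16}, who solve a
Riccati differential equation by feedback improvement, assuming only a
uniformly convex cost. It is applied to the bounded real lemma in
\cite{SZMT26}. In both papers the horizon is finite, so the question
of stability does not arise. Our contribution is to settle this
question by the switching estimate.

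Section 2 states the strict and nonstrict lemmas and a bound for the
solutions. Section 3 describes the Newton iteration and the switching
estimate. All proofs are given in Appendix \ref{sec:proofs}. As in
\cite{DBH17}, the main text has one noise term, acting on the state.
Appendix \ref{sec:general} extends the strict lemma and the
convergence theorem to several noise terms that may also depend on the
input.

\section{The stochastic $H^\infty$-norm}
Let $w$ be a standard real Wiener process with respect to a given
filtration, and consider
\begin{equation}\label{eq:sys}
\begin{aligned}
dx&=(Ax+Bu)\,dt+Nx\,dw,\\
y&=Cx+Du,\qquad x(0)=x_0\in\mathbb{R}^n.
\end{aligned}
\end{equation}
The coefficients are constant real matrices, and $u$, $y$ take values
in $\mathbb{R}^m$, $\mathbb{R}^p$. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\E$ for
expectation. The space $L^2_w$ consists of the non-anticipating
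processes $v$ with
\[
\|v\|^2=\E\int_0^\infty|v(t)|^2\,dt<\infty .
\]
For $F\in\mathbb{R}^{m\times n}$, let $x^F$ be the state under the
feedback $u=Fx$, and define on $\mathbb{R}^{n\times n}$ the operator
\[
\T_F(Y)=(A+BF)^TY+Y(A+BF)+N^TYN .
\]

\begin{defi}
The matrix $F$ is \emph{stabilizing} if $\E|x^F(t)|^2\to0$ as
$t\to\infty$ for every $x_0$. The system is \emph{(asymptotically)
mean-square stable} if $F=0$ is stabilizing.
\end{defi}

The following facts are standard, e.g.\ \cite{D04,SY18}. We include
their proof for completeness. By $\mathbb{C}_-$ we mean the open left
half plane.

\begin{lemma}\label{lem:stab}
The matrix $F$ is stabilizing if and only if
$\sigma(\T_F)\subset\mathbb{C}_-$, and if and only if $x^F\in L^2_w$
for every $x_0$. In this case:
\begin{itemize}
\item[(a)] $-\T_F^{-1}$ preserves both nonnegative and positive
definiteness.
\item[(b)] There is $\kappa>0$ such that, for all $x_0$ and
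$v\in L^2_w$, the state under $u=Fx+v$ satisfies
$\|x\|^2\le\kappa(|x_0|^2+\|v\|^2)$.
\end{itemize}
\end{lemma}

For a mean-square stable system with $x_0=0$, part (b) shows that
$\Lop:u\mapsto y$ is a bounded operator between the spaces $L^2_w$.
Its norm $\|\Lop\|$ is the \emph{stochastic $H^\infty$-norm}.

\subsection{The stochastic bounded real lemma}
Throughout, $\gamma>\|D\|_2$, and $X$ denotes a real symmetric
$n\times n$ matrix. We put
\[
Q=\gamma^2I-D^TD>0,\qquad S(X)=B^TX-D^TC,
\]
and introduce the block matrix
\[
M_\gamma(X)=\begin{bmatrix}\T_0(X)-C^TC&S(X)^T\\ S(X)&Q\end{bmatrix}.
\]
Its Schur complement is the Riccati mapping
\[
\Ric(X)=\T_0(X)-C^TC-S(X)^TQ^{-1}S(X).
\]
Thus $M_\gamma(X)\ge0$ is equivalent to $\Ric(X)\ge0$, and likewise
for strict inequalities. The derivative of $\Ric$ is
\begin{equation}\label{eq:deriv}
(\Ric)'_X=\T_{K(X)},\qquad K(X)=-Q^{-1}S(X).
\end{equation}
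We call $X$ \emph{stabilizing} if $K(X)$ is stabilizing, that is, if
$\sigma((\Ric)'_X)\subset\mathbb{C}_-$. Here is the main theorem, in
the form of \cite[Theorem 2.2]{DBH17}.

\begin{satz}\label{thm:brl}
Let \eqref{eq:sys} be mean-square stable and $\gamma>\|D\|_2$. Then
these four conditions are equivalent.
\begin{itemize}
\item[(i)] $\|\Lop\|<\gamma$.
\item[(ii)] $M_\gamma(X)>0$ for some $X<0$.
\item[(iii)] $\Ric(X)>0$ for some $X<0$.
\item[(iv)] $\Ric(X)=0$ for some stabilizing $X\le0$.
\end{itemize}
\end{satz}

The nonstrict version, \cite[Corollary 2.4]{DBH17}, involves the
controllability Gramian $P\ge0$, which for a mean-square stable system
is determined by
\begin{equation}\label{eq:gram}
AP+PA^T+NPN^T=-BB^T .
\end{equation}

\begin{cor}\label{cor:nonstrict}
Let \eqref{eq:sys} be mean-square stable, $P>0$ and $\gamma>\|D\|_2$.
Then these three conditions are equivalent.
\begin{itemize}
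\item[(i)] $\|\Lop\|\le\gamma$.
\item[(ii)] $M_\gamma(X)\ge0$ for some $X\le0$.
\item[(iii)] $\Ric(X)=0$ for some $X\le0$.
\end{itemize}
If $\gamma=\|\Lop\|$, the equation $\Ric(X)=0$ has a largest solution
$X_+$, and
$0\in\sigma((\Ric)'_{X_+})\subset\mathbb{C}_-\cup i\mathbb{R}$.
\end{cor}

\subsection{An inequality for the solutions}
To pass from the theorem to the corollary we use an a priori bound.
Let $P^\dagger$ be the Moore--Penrose inverse of $P$.

\begin{lemma}\label{lem:bound}
If \eqref{eq:sys} is mean-square stable and $M_\gamma(X)\ge0$, then
\[
\tr(\T_0(X)P)=\tr(-B^TXB)\le\gamma^2\tr(B^TP^\dagger B).
\]
\end{lemma}

This implies the bound $m^2\gamma^2\|B^TP^\dagger B\|_2$ of
\cite[Lemma 2.5]{DBH17}, with $m$ in place of $m^2$. Equality holds in
the scalar example $A=-1$, $B=1$, $N=C=D=0$, $X=-2\gamma^2$.

\section{Construction of the stabilizing solution}
The substantial implication in Theorem \ref{thm:brl} is
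(i)$\Rightarrow$(iv). We obtain it from Newton's method,
\begin{equation}\label{eq:newton}
X_{k+1}=X_k-\T_{F_k}^{-1}(\Ric(X_k)),\quad F_k=K(X_k).
\end{equation}
The next statement combines the convergence theorem of \cite{DH01}, as
quoted in \cite[Theorem 3.1]{DBH17}, with \cite[Lemma 3.2]{DBH17}.
There it rests on the bounded real lemma. Here it is proved first.

\begin{satz}\label{thm:newton}
Let \eqref{eq:sys} be mean-square stable and $\gamma>\|\Lop\|$. Then
$X=0$ is stabilizing. For every stabilizing $X_0$, the iteration
\eqref{eq:newton} is well defined, all $X_k$ are stabilizing, and
\[
\Ric(X_k)\le0,\quad X_{k+1}\le X_k\qquad(k\ge1).
\]
The sequence converges to a stabilizing solution $X_+(\gamma)\le0$ of
$\Ric(X)=0$. This is the only stabilizing solution, and it is the
largest solution of $\Ric(X)\ge0$.
\end{satz}

\subsection{Two identities}
For a mean-square stable system and $u\in L^2_w$, define the cost
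\[
J(x_0,u)=\gamma^2\|u\|^2-\|y\|^2 .
\]
As in the deterministic theory \cite{W71}, every symmetric $X$ gives a
representation
\begin{equation}\label{eq:cost}
J(x_0,u)=x_0^TXx_0+\E\int_0^\infty
\begin{bmatrix}x\\u\end{bmatrix}^T\!M_\gamma(X)
\begin{bmatrix}x\\u\end{bmatrix}dt .
\end{equation}
Indeed, by It\^o's formula the expected integrand equals
$\frac{d}{dt}\E(x^TXx)+\E(\gamma^2|u|^2-|y|^2)$. Integrate over
$[0,t_j]$, where $t_j\to\infty$ and $\E|x(t_j)|^2\to0$. Such times
exist because $x\in L^2_w$.

Under the feedback $u=Fx$ the integrand is $x^TW_F(X)x$, where
\[
W_F(X)=\begin{bmatrix}I\\F\end{bmatrix}^T\!M_\gamma(X)
\begin{bmatrix}I\\F\end{bmatrix}=\T_F(X)+W_F(0).
\]
Completing the square gives the second identity,
\begin{equation}\label{eq:square}
W_F(X)=\Ric(X)+(F-K(X))^TQ(F-K(X)).
\end{equation}
So $\Ric(X)\le W_F(X)$, with equality for $F=K(X)$.

\subsection{The switching estimate}
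The following lemma transfers stability from an old feedback $F$ to a
new feedback $G$.

\begin{lemma}\label{lem:switch}
Let \eqref{eq:sys} be mean-square stable and $\gamma>\|\Lop\|$. There
are $\delta,c>0$, depending only on the system and on $\gamma$, with
the following property. If $F$ is stabilizing, $W_F(X)\le0$ and
$W_G(X)\le0$, then
\begin{equation}\label{eq:switch}
\delta\,\E\int_0^\tau|x^G|^2\,dt\le x_0^T(X+cI)x_0
\end{equation}
for all $x_0$ and $\tau\ge0$. In particular, $G$ is stabilizing and
$X\ge-cI$.
\end{lemma}

It will be applied with $(F,G,X)=(F_k,F_{k+1},X_{k+1})$. Since
$\delta$ and $c$ do not depend on $k$, the estimate also holds in the
limit.

\section{Conclusions}
For a mean-square stable system, the iteration that tests
$\|\Lop\|<\gamma$ in \cite{DBH17} also proves the bounded real lemma
on which the test is based. One estimate shows that zero is a valid
initial guess, that the iterates are stabilizing and bounded below,
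and that their limit is stabilizing. For $P>0$, a trace inequality
then gives the nonstrict lemma, including the zero eigenvalue at
$\gamma=\|\Lop\|>\|D\|_2$.

\appendix
\section{Appendix}
\subsection{Generalization}\label{sec:general}
Let $w_1,\dots,w_\nu$ be independent Wiener processes, and replace
$Nx\,dw$ in \eqref{eq:sys} by
\[
\sum_{j=1}^\nu(N_{x,j}x+N_{u,j}u)\,dw_j .
\]
In $\T_F(Y)$, the term $N^TYN$ becomes
\[
\sum_j(N_{x,j}+N_{u,j}F)^TY(N_{x,j}+N_{u,j}F).
\]
The matrix $M_\gamma(X)$ is the earlier one with $N=0$, plus
\[
\sum_j\begin{bmatrix}N_{x,j}&N_{u,j}\end{bmatrix}^TX
\begin{bmatrix}N_{x,j}&N_{u,j}\end{bmatrix}.
\]
Denote its second block row by $[\,S(X)\;\;Q(X)\,]$. The Schur
complement $\Ric(X)$ and the gain $K(X)=-Q(X)^{-1}S(X)$ are considered
on the domain $Q(X)>0$.

\begin{prop}\label{prop:general}
Theorems \ref{thm:brl} and \ref{thm:newton} hold for this system, if
all arguments of $\Ric$, including $X_0$, are required to satisfy
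$Q(X)>0$.
\end{prop}

We do not claim Corollary \ref{cor:nonstrict} in this generality.

\subsection{Proofs}\label{sec:proofs}
The proofs are arranged so that each uses only earlier ones.

\bprf{Lemma \ref{lem:stab}}
Write $x^F(t)=\Phi(t)x_0$. It\^o's formula gives
$\frac{d}{dt}\E(\Phi^TY\Phi)=\E(\Phi^T\T_F(Y)\Phi)$ for all $Y$, hence
\begin{equation}\label{eq:semigroup}
\E(\Phi(t)^TY\Phi(t))=e^{t\T_F}(Y).
\end{equation}
So $\varphi(t)=\E\tr(\Phi(t)^T\Phi(t))$ satisfies
$\varphi(t)/n\le\|e^{t\T_F}\|\le\varphi(t)$. For a matrix exponential,
convergence to zero and integrability are both equivalent to a
spectrum in $\mathbb{C}_-$. This proves the equivalences. Part (a)
follows from \eqref{eq:semigroup} and
$-\T_F^{-1}=\int_0^\infty e^{t\T_F}dt$.

For (b), put $Z=-\T_F^{-1}(I)>0$ and integrate
\begin{align*}
\tfrac{d}{dt}\E(x^TZx)&=\E(-|x|^2+2x^TZBv)\\
&\le\E(-\tfrac12|x|^2+2|ZBv|^2).
\end{align*}
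\eprf

\bprf{Lemma \ref{lem:switch}}
Choose $\theta>0$ with $\eta=\gamma^2-(1+\theta)\|\Lop\|^2>0$. For
$u\in L^2_w$ we have $y=\Lop u+z$, where $z$ is the output for the
initial state $x_0$ and zero input. Therefore
\[
J(x_0,u)\ge\eta\|u\|^2-(1+\theta^{-1})\|z\|^2 .
\]
Lemma \ref{lem:stab}(b) for the zero feedback gives
$\|z\|^2\le\kappa\|C\|_2^2|x_0|^2$ and
$\|u\|^2\ge\kappa^{-1}\|x\|^2-|x_0|^2$. With $\delta=\eta/\kappa$ and
$c=\eta+(1+\theta^{-1})\kappa\|C\|_2^2$ we obtain
\begin{equation}\label{eq:coercive}
J(x_0,u)\ge\delta\|x\|^2-c|x_0|^2 .
\end{equation}
Now take the input
\[
u(t)=\begin{cases}Gx(t),&t\le\tau,\\ Fx(t),&t>\tau.\end{cases}
\]
Then $x=x^G$ on $[0,\tau]$, and $u=Fx+v$ with
$v=1_{[0,\tau]}(G-F)x^G\in L^2_w$. As $F$ is stabilizing, Lemma
\ref{lem:stab}(b) shows that $u\in L^2_w$. The integrand in
\eqref{eq:cost} is $x^TW_G(X)x\le0$ before $\tau$ and
$x^TW_F(X)x\le0$ afterwards. Thus $J(x_0,u)\le x_0^TXx_0$, and
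\eqref{eq:coercive} yields \eqref{eq:switch}.

For $\tau=0$ we get $X\ge-cI$. For $\tau\to\infty$ we get
$x^G\in L^2_w$, so $G$ is stabilizing.
\eprf

\bprf{Theorem \ref{thm:newton}}
Suppose that $F_k$ is stabilizing. Then $X_{k+1}$ is defined, and
\[
W_{F_k}(X_{k+1})=\Ric(X_k)+\T_{F_k}(X_{k+1}-X_k)=0 .
\]
By \eqref{eq:square} it follows that
\[
W_{F_{k+1}}(X_{k+1})=\Ric(X_{k+1})\le0 .
\]
Lemma \ref{lem:switch} shows that $F_{k+1}$ is stabilizing and
$X_{k+1}\ge-cI$. Lemma \ref{lem:stab}(a) and \eqref{eq:newton} then
give $X_{k+2}\le X_{k+1}$.

By induction, $(X_k)_{k\ge1}$ is decreasing and bounded below. Let
$X_+$ be its limit and $F_+=K(X_+)$. From $W_{F_k}(X_{k+1})=0$ we get
$\Ric(X_+)=W_{F_+}(X_+)=0$. For fixed $\tau$, the left side of
\eqref{eq:switch} is continuous in $G$ by \eqref{eq:semigroup}. Hence
\eqref{eq:switch} holds for $(G,X)=(F_+,X_+)$ and all $\tau$, and
$F_+$ is stabilizing.

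If $\Ric(X)\ge0$, then
\[
\T_{F_+}(X-X_+)=W_{F_+}(X)\ge\Ric(X)\ge0,
\]
so $X\le X_+$ by Lemma \ref{lem:stab}(a). This argument applies to any
stabilizing solution in place of $X_+$, which proves uniqueness.

Finally,
\[
W_{K(0)}(0)=\Ric(0)\le W_0(0)=-C^TC\le0 .
\]
Lemma \ref{lem:switch} with $(F,G,X)=(0,K(0),0)$ shows that $X_0=0$ is
stabilizing. For this initial guess, $\Ric(0)\le0$ gives $X_1\le0$,
and therefore $X_+\le0$.
\eprf

\bprf{Theorem \ref{thm:brl}}
(i)$\Rightarrow$(iv) is contained in Theorem \ref{thm:newton}.

(iv)$\Rightarrow$(iii): Let $Z$ be the symmetric solution of
$(\Ric)'_X(Z)=-I$. For small $\varepsilon>0$,
\begin{equation}\label{eq:perturb}
\Ric(X-\varepsilon Z)=\varepsilon I+O(\varepsilon^2)>0 .
\end{equation}
By Lemma \ref{lem:stab}(a), $Z>0$, so $X-\varepsilon Z<0$.

(iii)$\Rightarrow$(ii) is the Schur complement criterion.

(ii)$\Rightarrow$(i): If $M_\gamma(X)\ge\varepsilon I$, then
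\eqref{eq:cost} with $x_0=0$ gives
\begin{equation}\label{eq:gain}
\|\Lop u\|^2\le(\gamma^2-\varepsilon)\|u\|^2 ,
\end{equation}
whatever the sign of $X$.
\eprf

\bprf{Lemma \ref{lem:bound}}
The equality follows by multiplying \eqref{eq:gram} by $X$ and taking
traces. If $P\xi=0$, then \eqref{eq:gram} gives
$\xi^TNPN^T\xi=-|B^T\xi|^2$, so $B^T\xi=0$. Hence $F=B^TP^\dagger$
satisfies $FP=B^T$. Since $W_F(X)\ge0$ and $W_F(0)\le\gamma^2F^TF$,
\begin{align*}
0&\le\tr(W_F(X)P)\\
&\le\tr(\T_0(X)P)+2\tr(XBFP)\\
&\qquad+\gamma^2\tr(FPF^T)\\
&=\tr(B^TXB)+\gamma^2\tr(B^TP^\dagger B).
\end{align*}
\eprf

\bprf{Corollary \ref{cor:nonstrict}}
(iii)$\Rightarrow$(ii) is the Schur complement criterion, and
(ii)$\Rightarrow$(i) is \eqref{eq:gain} with $\varepsilon=0$.

(i)$\Rightarrow$(iii): As in \cite{DBH17}, consider
$\gamma_j=\gamma+1/j$ and $X^{(j)}=X_+(\gamma_j)\le0$. The matrix
$M_\gamma(X)$ increases with $\gamma$. By the maximality in Theorem
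\ref{thm:newton}, the $X^{(j)}$ therefore decrease, and each of them
dominates all solutions of $\Ric(X)=0$.

The upper left block of $M_{\gamma_1}(X^{(j)})\ge0$ shows that
$\T_0(X^{(j)})\ge0$. By Lemma \ref{lem:bound} and $P>0$, these
matrices are bounded. So are the $X^{(j)}$, because $\T_0$ is
invertible. Their limit $X_+\le0$ solves $\Ric(X)=0$ and is the
largest solution. By continuity of eigenvalues,
$\sigma((\Ric)'_{X_+})\subset\mathbb{C}_-\cup i\mathbb{R}$.

If $(\Ric)'_{X_+}$ is invertible, then \eqref{eq:perturb} applies at
$X_+$, and \eqref{eq:gain} gives $\|\Lop\|<\gamma$. Hence zero is an
eigenvalue when $\gamma=\|\Lop\|$.
\eprf

\bprf{Proposition \ref{prop:general}}
In the proof of Lemma \ref{lem:stab}(b), the term $2x^TZBv$ is
replaced by one of size $O(|x||v|+|v|^2)$, which is absorbed in the
same way. The rest of that lemma, the identities \eqref{eq:deriv},
\eqref{eq:cost} and \eqref{eq:square} with $Q(X)$ in place of $Q$, and
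Lemma \ref{lem:switch} are unchanged. The domain $Q(X)>0$ is open and
contains $0$. So the proofs of both theorems apply once we know that
the iterates and their limit lie in this domain. It suffices to show
that
\[
Q(X)\ge\mu I,\qquad\mu=\gamma^2-\|\Lop\|^2>0,
\]
whenever $W_F(X)\le0$ for a stabilizing $F$.

We use the usual short pulse, cf.\ \cite{SLY16,SZMT26}. Let $x_0=0$
and $u=Fx+1_{[0,h]}v_0$ with $v_0\in\mathbb{R}^m$. Then $u\in L^2_w$,
and $\E|x(t)|^2=O(h)$ on $[0,h]$ as $h\to0$. For $t>h$ the integrand
in \eqref{eq:cost} is nonpositive. Therefore
\begin{align*}
\mu h|v_0|^2+O(h^{3/2})&\le\mu\|u\|^2\le J(0,u)\\
&\le h\,v_0^TQ(X)v_0+O(h^{3/2}).
\end{align*}
Divide by $h$ and let $h\to0$.
\eprf

\end{document}
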